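\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Trap-Free Centroid Seeking for Coverage Control on Poriferous Surfaces of Any Genus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Holes and handles create local minima that can hold a coverage agent far from the best position for its subregion. This paper asks which surfaces carry a single cost function that has no such trap for any workload density. We prove that every compact connected smooth surface with nonempty boundary does, whatever its genus and number of holes. The cost is the squared chord length in an explicit model of the surface, which lies in $\R^3$ if the surface is orientable and in $\R^4$ otherwise. For point agents that know the model, and whose subregions are fixed or balanced by a sectorial rule, a projected Lloyd law avoids the boundary. From almost every start it approaches globally optimal positions for the limiting partition. These positions are also within a factor $1+C\delta$ of optimal for the squared geodesic distance, where $\delta$ is the largest subregion diameter and $C$ depends only on the surface and its map to the model. Conversely, a closed orientable surface carries a smooth nondegenerate trap-free cost only if it is a sphere or a torus. On a surface that is not simply connected, no increasing strictly convex function of a length metric is trap-free. Joint optimization of partition and positions is not addressed.
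\end{abstract}

\section{Introduction}
Coverage control divides a region among mobile agents and moves each agent to the position that best serves its share. In a convex region with quadratic cost, the second task is easy. For every workload density the best position is the centroid, and Lloyd's gradient law finds it~\cite{Cortes04,Cortes10}. Much of the work on non-convex regions tries to recover this property.

One approach replaces Euclidean distance by a length metric. Bhattacharya et al.~\cite{BGK} treat Riemannian manifolds with boundary, and Zhai~\cite{Zhai26} designs a metric for annular regions. Their guarantees are local. A second approach maps the region to a simpler one~\cite{CZ08,Keene26}. Feng and Zhai~\cite{FZ} combine the two on poriferous surfaces. They map the surface conformally to a disk with round holes (a ball world), balance the workload with rotating bars, and let each agent descend a cost built from an obstacle-aware length metric. Their aim is to keep agents out of local minima, and they identify genus zero as the maximal topological class for their framework. However, costs of that type still have traps for some densities (Section~\ref{sec:compare}). The underlying question therefore remains: \emph{on which surfaces can a cost be designed, once and for all, so that no density produces a trap?}

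Navigation functions do not answer it. Koditschek and Rimon~\cite{KR} show that a trap-free potential exists for each given interior goal on any compact connected manifold. A coverage cost is an average of potentials over many goals, and averaging does not preserve the absence of traps. The results of Filippidis and Kyriakopoulos~\cite{FK} and of Paternain et al.~\cite{PKR} allow more general obstacles or objectives, but require Euclidean workspaces and curvature conditions.

The closest earlier work is in differential geometry. Banchoff~\cite{Banchoff} studies sets on which the distance from \emph{every} ambient point has connected sublevel sets. A disk with round holes has this property, which gives a trap-free cost in genus zero, although its minimizer may lie on an obstacle. The only closed surfaces with the property are the round sphere, the Dupin cyclides and the Veronese surface, up to M\"obius maps (see the survey~\cite{Cecil}). This rigidity suggests that high genus is out of reach.

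Our starting point is that coverage needs the property only for ambient points that are centroids. On a surface that lies in a slab, all centroids lie in the slab, and each is close to the surface. The property then becomes local, and arbitrarily many of Banchoff's surfaces can be glued together. The contributions are as follows.
\begin{enumerate}
\item For every compact connected surface with nonempty boundary, we construct a model world on which the squared chord length is trap-free. Its gradient flow also points away from the obstacles (Theorem~\ref{thm:world}).
\item For point agents with fixed or sectorial partitions, we prove almost global convergence to optimal positions for this cost, and bound the loss in geodesic cost uniformly over densities (Theorems~\ref{thm:conv} and~\ref{thm:approx}).
\item We determine the maximal class of compact connected orientable surfaces. A smooth nondegenerate trap-free cost exists unless the surface is closed and has genus at least two (Theorem~\ref{thm:class}). Thus a single pore removes the topological obstruction.
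\end{enumerate}

Section~\ref{sec:problem} states the problem and Section~\ref{sec:world} builds the model world. Section~\ref{sec:theory} gives the controller, its analysis and the classification. Section~\ref{sec:compare} compares with length metrics, and Section~\ref{sec:concl} concludes. The obstruction for closed surfaces is proved in the appendix.

\section{Problem Formulation}\label{sec:problem}
\subsection{Coverage Region and Agents}
Let $S$ be a compact connected smooth Riemannian surface with smooth, possibly empty, boundary, and let $d$ be its geodesic distance. We call $S$ \emph{poriferous} if $\partial S\ne\emptyset$ and \emph{closed} otherwise. The workload has a continuous density $\rho>0$. There are $N\ge2$ point agents with dynamics $\dot p_i=u_i\in T_{p_i}S$. Agent $i$ serves a subregion $E_i$ with workload $m_i=\int_{E_i}\rho\,dq$.

\subsection{Optimization Formulation}
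Let $c(p,q)$ be the cost of serving $q$ from $p$. The performance index is
\begin{equation}\label{eq:J}
J_c(E,\mathbf p)=\sum_{i=1}^N\int_{E_i}c(p_i,q)\rho(q)\,dq .
\end{equation}
As in~\cite{FZ}, the partition evolves independently of the positions. Each agent must therefore minimize a function
\[
F_\mu(p)=\int_S c(p,q)\,d\mu(q),
\]
where the measure $\mu$ is not known when $c$ is designed.

\begin{definition}[Admissible cost]
A cost $c$ is \emph{admissible} if it is $C^\infty$ on $S\times S$, $c(p,q)>c(q,q)=0$ for $p\ne q$, and the Hessian of $c(\cdot,q)$ at $q$ is positive definite. Symmetry is not required.
\end{definition}

\begin{definition}[Trap]
A \emph{trap} of a continuous function $F$ on $S$ is a nonempty relatively open set $V$, with relative boundary $\partial V$, such that
\[
\min_S F<\min_{\overline V}F<\min_{\partial V}F .
\]
A continuous cost is \emph{trap-free} if $F_\mu$ has no trap whenever $\mu$ has a smooth positive density.
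\end{definition}

No continuous descent that starts in $V$ below the level $\min_{\partial V}F$ can reach a global minimizer. A trap contains a non-global local minimizer and survives small uniform perturbations of $F$. Every finite measure is a weak limit of smooth positive densities, and the functions $F_\mu$ then converge uniformly. Hence, for a trap-free cost, $F_\mu$ has no trap for \emph{any} finite nonnegative measure $\mu$.

\section{Construction of the Model World}\label{sec:world}
Write points of $\R^4$ as $x=(x',x'')\in\C\times\C$, with horizontal part $x'=x_1+ix_2$ and vertical part $x''$. We identify $\R^3$ with $\C\times\R$ and there write $x''=z$. Polar coordinates of $x'$ are $(r,\vartheta)$. For $b\in\R^4$ let $D_b(x)=|x-b|^2$.

\subsection{Local Pieces}
We use three unbounded surfaces.
\begin{itemize}
\item The \emph{handle} is the cubic surface in $\R^3$
\begin{equation}\label{eq:handle}
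z\,(x_1^2+x_2^2+z^2-1)=x_2^2-x_1^2 .
\end{equation}
\item The \emph{chimney} is the surface of revolution in $\R^3$
\[
r=\frac1{1-s^2},\qquad z=1-s,\qquad 0\le s<1 .
\]
Its boundary is the circle $s=0$, where it is vertical.
\item The \emph{cross-cap} is $\{(te^{i\vartheta},e^{2i\vartheta}):t,\vartheta\in\R\}\subset\R^4$, an open M\"obius band.
\end{itemize}
The handle is a parabolic Dupin cyclide and the cross-cap is an inverted Veronese surface. For these two, the next lemma is classical in substance~\cite{Banchoff,Cecil}.

\begin{lemma}\label{lem:pieces}
Let $M$ be one of the three pieces and let $|b''|<1$.
\begin{enumerate}
\item On $M$ we have $|x''|\le1$. Over $r\ge2$, $M$ is a graph $x''=\zeta(x')$ with $\nabla\zeta=O(r^{-1})$ and $\nabla^2\zeta=O(r^{-2})$.
\item The distance from $b$ to $M$ is less than $3$.
\item The minimizers of $D_b|_M$ form either one nondegenerate critical point or a simple closed curve. Every other critical point is a nondegenerate saddle.
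\end{enumerate}
Moreover, the handle is a smooth torus with one point removed.
\end{lemma}

\begin{proof}
\emph{Claim 1).} If $|z|>1$, the left side of~\eqref{eq:handle} exceeds $r^2$ in absolute value, which is impossible. For $r\ge2$ the equation reads $z+r^{-2}(z^3-z)=-\cos2\vartheta$, and the left side has $z$-derivative at least $3/4$. Thus $z$ is a smooth function of $(1/r,\vartheta)\in[0,\frac12]\times S^1$. The same holds for the chimney, where $\zeta=1-\sqrt{1-1/r}$, and for the cross-cap, where $\zeta=e^{2i\vartheta}$. The derivative bounds follow.

\emph{Claim 2).} The handle and the cross-cap have a point over every $b'$. The chimney has a point within horizontal distance $1$ of $b'$. Vertical distances are less than $2$.

\emph{Claim 3), handle.} The fourth coordinate of $b$ only adds a constant to $D_b$. Apply the inverse stereographic projection
\[
\xi=\frac{(2x_1,\,2x_2,\,2z,\,|x|^2-1)}{|x|^2+1}\in S^3 .
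\]
Equation~\eqref{eq:handle} becomes $\xi_1^2-\xi_2^2+2\xi_3\xi_4=0$, that is,
\[
\xi_1^2+\tfrac12(\xi_3+\xi_4)^2=\xi_2^2+\tfrac12(\xi_3-\xi_4)^2=\tfrac12 .
\]
This is a product of two circles. The handle corresponds to this torus minus the pole $(0,0,0,1)$.

Let $y$ be a critical point and put
\[
G(x)=\frac{D_b(x)-D_b(y)}{|x|^2+1}.
\]
The function $G$ is affine in $\xi$, equals $1$ at the pole, and vanishes at $y$ together with its differential on the torus. In angles $(\theta,\varphi)$ on the two circles, measured from $y$, it therefore has the form
\[
G=\alpha(1-\cos\theta)+\beta(1-\cos\varphi),\qquad \max(\alpha,\beta)>0 .
\]
The Hessian of $D_b$ at $y$ is $(|y|^2+1)\operatorname{diag}(\alpha,\beta)$. If $\min(\alpha,\beta)>0$, then $y$ is the unique minimizer and is nondegenerate. If $\min(\alpha,\beta)=0$, the minimizers form a circle through $y$ that misses the pole. Otherwise $y$ is a nondegenerate saddle.

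\emph{Claim 3), chimney.} Rotate so that $b'=\varrho\ge0$, and put $\sigma=1-\re b''>0$. Up to a constant,
\[
D_b=r^2-2\varrho r\cos\vartheta+(s-\sigma)^2 .
\]
At $s=0$ we have $\partial_sD_b=-2\sigma<0$. For $s>0$, with $r_s=dr/ds=2sr^2$,
\[
\partial_sD_b=2r_s\Big[r+\frac1{2r^2}-\frac{\sigma}{r_s}-\varrho\cos\vartheta\Big].
\]
Since $r>1$ and $r_s$ is increasing, the bracket has positive $s$-derivative, and it runs from $-\infty$ to $+\infty$. Each meridian therefore has exactly one critical point, a nondegenerate minimum. If $\varrho=0$, these points form a circle of minimizers. If $\varrho>0$, the critical points of $D_b$ are a nondegenerate minimizer on $\vartheta=0$ and a nondegenerate saddle on $\vartheta=\pi$.

\emph{Claim 3), cross-cap.} Put $l(\vartheta)=\re(\overline{b'}e^{i\vartheta})$. Up to a constant,
\[
D_b=(t-l(\vartheta))^2-\re\big[(2\overline{b''}+\tfrac12\overline{b'}^{\,2})e^{2i\vartheta}\big],
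\]
where $(t,\vartheta)$ is identified with $(-t,\vartheta+\pi)$. If the coefficient of $e^{2i\vartheta}$ vanishes, the critical set is the closed curve of minimizers $t=l(\vartheta)$. Otherwise it consists of one nondegenerate minimizer and one nondegenerate saddle.
\end{proof}

\subsection{Global Assembly}
Fix a smooth cutoff $\kappa:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Flatten the end of each piece by replacing $\zeta$ with $Z=\kappa(r/R)\zeta$. By Lemma~\ref{lem:pieces}, there is an absolute constant $R\ge15$ such that, in operator norm,
\begin{equation}\label{eq:flat}
|Z|\le1,\quad \|\nabla Z\|\le\tfrac14,\quad\|\nabla^2Z\|\le\tfrac14\quad\text{for } r\ge R-13 .
\end{equation}

Choose finitely many centers in $\C$ at mutual distances at least $5R$. Over the disk of radius $2R$ about each center, replace the plane $x''=0$ by a horizontal translate of a flattened piece. Keep the part over $|x'|\le R_0$, where $R_0$ is so large that all these closed disks lie in $|x'|<R_0$. We call the resulting compact surface $W$ a \emph{model world}.

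Topologically, $W$ is a disk with any prescribed numbers of handles, cross-caps and holes, with one hole for each chimney. By the classification of surfaces, every poriferous $S$ has a diffeomorphism $\tau:S\to W$ onto some model world. If $S$ is orientable, no cross-cap is used and $W\subset\R^3$. Define
\begin{equation}\label{eq:cost}
c_\tau(p,q)=|\tau(p)-\tau(q)|^2 .
\end{equation}

\subsection{Landscape of the Cost}
For the cost~\eqref{eq:cost} and a nonzero measure $\mu$,
\begin{equation}\label{eq:centroid}
F_\mu=\mu(S)\,D_b\circ\tau+\text{const},\qquad b=\frac1{\mu(S)}\int\tau\,d\mu .
\end{equation}
Its minimizers are extrinsic means in the sense of~\cite{BP}. If $\mu$ has a density, then $b$ lies in the open slab
\[
B=\{b:\ |b'|<R_0,\ |b''|<1\}.
\]
Indeed, $|x'|=R_0$ only on the outer rim. Also, $|b''|=1$ would force $x''$ to equal a constant of modulus one almost everywhere for $\mu$. Each such level set of $x''$ in $W$ lies in finitely many lines and circles, so it has zero area.

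\begin{theorem}\label{thm:world}
Let $W$ be a model world and let $b\in B$.
\begin{enumerate}
\item The gradient of $D_b|_W$ points strictly outward on $\partial W$.
\item The minimizers of $D_b|_W$ are interior, and form either one nondegenerate critical point or a simple closed curve.
\item Every other critical point is a nondegenerate saddle. If the minimizer is unique, there are exactly $1-\chi(W)$ saddles, where $\chi$ is the Euler characteristic.
\end{enumerate}
Consequently, every poriferous surface carries the symmetric, admissible, trap-free cost $c_\tau$.
\end{theorem}

\begin{proof}
Let $\nu$ be the outward unit conormal. On the outer rim, $\langle x-b,\nu\rangle\ge R_0-|b'|>0$. On the top of a chimney, $\langle x-b,\nu\rangle=1-\re b''>0$. This proves Claim 1), so all local minimizers are interior critical points. Let $y$ be any critical point.

Suppose first that $y'$ is within $R-7$ of a center, and let $M$ be the unflattened piece placed there. Over the disk of radius $R$ about that center, $W$ and $M$ coincide. By Lemma~\ref{lem:pieces}, $y$ is a nondegenerate saddle or a minimizer on $M$. In the latter case $|y-b|<3$. The ball of radius $3$ about $b$ then lies over that disk, so $W$ and $M$ have the same set of minimizers.

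Suppose next that $y'$ is farther than $R-7$ from all centers. Over the disk $\Delta$ of radius $6$ about $y'$, the surface, continued by the plane beyond the rim, is a graph $Z$ that satisfies~\eqref{eq:flat}. Criticality gives
\[
y'-b'=-\nabla Z(y')^{T}\big(Z(y')-b''\big).
\]
Hence $|y'-b'|\le\frac12$ and $|y-b|<3$, so all minimizers lie over $\Delta$. On $\Delta$, the function $|x'-b'|^2+|Z(x')-b''|^2$ has Hessian at least $(2-2\cdot2\cdot\frac14)I=I$. Thus $y$ is the unique minimizer and is nondegenerate.

This proves Claim 2) and the first part of Claim 3). The count of saddles follows from Claim 1) and the Poincar\'e--Hopf theorem. Finally, $c_\tau$ is admissible because $\tau$ is an embedding. It is trap-free because, by~\eqref{eq:centroid}, every local minimizer of $F_\mu$ is global when $\mu$ has a density.
\end{proof}

\begin{remark}
Any diffeomorphism onto $W$ will do. It need not be conformal, and it does not depend on $\rho$ or $N$. We assume that $\tau$ is computed beforehand and known to the agents.
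\end{remark}

\section{Theoretical Results}\label{sec:theory}
In the first three subsections, $S$ is poriferous and $\tau:S\to W$ is fixed.

\subsection{Partition Dynamics}
The sectorial rule used in~\cite{FZ} extends to any genus by cutting. Take a smooth triangulation of $S$ and a spanning tree of its dual graph. The open triangles, together with the open edges that the tree crosses, form an open disk of full area in $S$. Identify it with the unit disk by a diffeomorphism. The cuts serve only to define subregions, and agents cross them freely.

Given phases $\psi_1<\dots<\psi_N<\psi_{N+1}=\psi_1+2\pi$, let $E_i$ be the open sector between $\psi_i$ and $\psi_{i+1}$. Let $w(\psi)$ be the signed workload swept between the angles $0$ and $\psi$. It is a continuous increasing bijection of $\R$. Each bar transfers workload between its two neighbors according to
\begin{equation}\label{eq:bars}
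\frac{d}{dt}w(\psi_i)=k_\psi(m_i-m_{i-1}),\qquad m_0=m_N,\quad k_\psi>0 .
\end{equation}
Let $b_i=m_i^{-1}\int_{E_i}\tau\rho\,dq\in B$ be the centroid of $E_i$ in the model.

\begin{lemma}\label{lem:bars}
Under~\eqref{eq:bars} the bars keep their order and the subregions remain connected. The partition tends to one with equal workloads, and each $b_i(t)$ is continuous and converges exponentially to a point of $B$.
\end{lemma}

\begin{proof}
We have $\dot m_i=k_\psi(m_{i+1}-2m_i+m_{i-1})$, the heat equation on a cycle. Thus $m_i(t)\ge\min_jm_j(0)>0$, and the workloads converge exponentially to their mean. By~\eqref{eq:bars}, each $w(\psi_i)$ converges exponentially. Since $\tau$ is bounded, $\int_{E_i}\tau\rho\,dq$ is a Lipschitz function of $w(\psi_i)$ and $w(\psi_{i+1})$. The limit of $b_i$ is the centroid of a sector of positive area, so it lies in $B$.
\end{proof}

\subsection{Design of Distributed Controller}
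Let $\Pi_x$ be the orthogonal projection onto $T_xW$. The control law is Lloyd's law projected onto the model:
\begin{equation}\label{eq:u}
u_i=k_p\,(d\tau_{p_i})^{-1}\,\Pi_{\tau(p_i)}\big(b_i-\tau(p_i)\big),\qquad k_p>0 .
\end{equation}
Up to the positive factor $k_p/(2m_i)$, this is the negative gradient of $J_{c_\tau}$ with respect to $p_i$ in the metric pulled back by $\tau$. The density enters only through the three or four coordinates of $b_i$, which agent $i$ computes from its own subregion.

\subsection{Convergence Analyses}
\begin{theorem}\label{thm:conv}
Let $S$ be poriferous. Let the partition $E(t)$ either follow~\eqref{eq:bars} or be a fixed partition into measurable sets of positive area, and denote its limit by $E^\infty$. Under~\eqref{eq:u} the following hold.
\begin{enumerate}
\item From all initial positions, the solution exists for all $t\ge0$ and avoids $\partial S$ for $t>0$.
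\item From almost all initial positions in $S^N$, no two agents ever coincide, and $\mathbf p(t)$ approaches the set of global minimizers of $J_{c_\tau}(E^\infty,\cdot)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix an agent and put $x=\tau(p_i)$ and $b=b_i$. Then $\dot x=-\frac{k_p}2\grad D_{b(t)}(x)$ on $W$. This field is smooth in $x$, continuous in $t$, and strictly inward on $\partial W$ by Theorem~\ref{thm:world}. Claim 1) follows, and each flow map $\phi_{i,t}$ is a diffeomorphism onto its image.

Let $D=D_{b(\infty)}$. Then
\[
\frac d{dt}D(x)=-\frac{k_p}2|\grad D(x)|^2+O\big(|b(t)-b(\infty)|\big),
\]
and the error is integrable. Hence $D(x(t))$ converges and $|\grad D(x(t))|^2$ is integrable. The latter is uniformly continuous, so it tends to zero. The limit set of $x(t)$ is therefore a connected set of critical points. Nondegenerate saddles are isolated, so either $x(t)$ approaches the set of minimizers or it converges to one of countably many saddles.

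Near a saddle, choose coordinates $(v_1,v_2)$ in which the limiting field has linearization $\operatorname{diag}(\lambda_1,-\lambda_2)$, with $\lambda=\min(\lambda_1,\lambda_2)>0$. On a small convex neighborhood and for $t\ge T_0$, the Jacobian of the actual field is within $\lambda/2$ of this matrix. Consider two solutions that stay in the neighborhood for all $t\ge T\ge T_0$. Their difference $(e_1,e_2)$ satisfies
\[
\frac d{dt}(e_1^2-e_2^2)\ge\lambda(e_1^2+e_2^2)\ge\lambda(e_1^2-e_2^2).
\]
The difference is bounded, so $|e_1(T)|\le|e_2(T)|$. The states of all such solutions at time $T$ thus lie on a Lipschitz graph, whose preimage under $\phi_{i,T}$ has zero area. A union over saddles and integers $T$ shows that almost no solution converges to a saddle.

Finally, the initial pairs from which agents $i$ and $j$ meet are the values of $(t,x)\mapsto(\phi_{i,t}^{-1}(x),\phi_{j,t}^{-1}(x))$. This map is locally Lipschitz where defined and has three variables, so its image is null in $W\times W$.
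\end{proof}

The cost $c_\tau$ is a design choice, so we next measure its minimizers by the physical cost $d^2$. Small subregions lose almost nothing, because centroids are invariant under linear changes of coordinates.

\begin{theorem}\label{thm:approx}
Let $S$ be poriferous. There is a constant $C$, depending only on $S$, its metric and $\tau$, with the following property. For every density, every $N$, and every partition $E$ into sets of positive area and diameter at most $\delta$, each minimizer $\mathbf p^*$ of $J_{c_\tau}(E,\cdot)$ satisfies
\[
J_{d^2}(E,\mathbf p^*)\le(1+C\delta)\min_{\mathbf p}J_{d^2}(E,\mathbf p).
\]
\end{theorem}

\begin{proof}
It suffices to treat one subregion, with normalized workload measure $\mu$ and minimizer $p^*$. By compactness, $c_\tau$ and $d^2$ are within constant factors of each other. The ratio in question is therefore bounded, and we may assume that $\delta$ is small. For the same reason, the minimizers for both costs lie within $O(\delta)$ of the subregion.

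Use a chart $\xi$ from a fixed finite atlas whose images are disks or half-disks. For points within $O(\delta)$ of the subregion,
\begin{align*}
c_\tau(p,q)&=(1+O(\delta))\,Q_1(\xi(p)-\xi(q)),\\
d(p,q)^2&=(1+O(\delta))\,Q_2(\xi(p)-\xi(q)).
\end{align*}
Here $Q_1$ and $Q_2$ are the pulled-back metric and the given metric at one point of the subregion. They are uniformly comparable. Let $\bar\xi=\int\xi\,d\mu$ and $\sigma_j^2=\int Q_j(\xi-\bar\xi)\,d\mu$. Then
\[
\int Q_j(\xi(p)-\xi(q))\,d\mu(q)=Q_j(\xi(p)-\bar\xi)+\sigma_j^2 .
\]
By convexity, $\bar\xi$ represents a point of $S$. Comparing $p^*$ with that point gives $Q_1(\xi(p^*)-\bar\xi)=O(\delta)\sigma_1^2$, and hence $Q_2(\xi(p^*)-\bar\xi)=O(\delta)\sigma_2^2$. The geodesic cost of $p^*$ is thus at most $(1+O(\delta))\sigma_2^2$, while the optimal geodesic cost is at least $(1-O(\delta))\sigma_2^2$.
\end{proof}

The factor tends to one for fine partitions. Sectors do not become small as $N$ grows, and for them the theorem gives the bound $1+C\operatorname{diam}S$, independent of $\rho$ and $N$.

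\subsection{Topological Universality}
The construction needs the outer rim. The next theorem shows that, in genus at least two, no admissible cost can do without a boundary.

\begin{theorem}\label{thm:class}
A compact connected orientable surface carries an admissible trap-free cost if and only if it has nonempty boundary, or is a sphere, or is a torus.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:world} covers nonempty boundary. On $S^2\subset\R^3$ and $S^1\times S^1\subset\R^4$, take the squared chord length. Then $F_\mu$ is the restriction of an affine function, and its local minimizers are global. Closed surfaces of genus at least two are excluded in Appendix~\ref{app}.
\end{proof}

The converse does not follow from Banchoff's classification. His hypothesis concerns all linear functions on a surface in a sphere. Here only positive averages of an arbitrary admissible cost are assumed to be free of traps.

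\section{Comparison with Length Metrics}\label{sec:compare}
The usual costs on non-convex regions have the form $f(d_l)$, where $d_l$ is a length metric. We compare with them analytically. On the circle, such costs are known to have several local minima~\cite{HH}. The same mechanism operates on any surface with a non-contractible loop.

\begin{proposition}\label{prop:length}
Suppose that $S$ is not simply connected. Let $d_l$ be any length metric that induces its topology, and let $f$ be continuous, increasing and strictly convex with $f(0)=0$. For every $\Lambda$ there is a smooth positive density for which the cost $f(d_l)$ has a trap $V$ with $\min_{\overline V}F_\mu>\Lambda\min_SF_\mu$.
\end{proposition}

\begin{proof}
Let $\gamma$ be a shortest non-contractible loop, parametrized by arc length, and let $\ell$ be its length. For small $\epsilon>0$ put $q_\pm=\gamma(\pm\epsilon)$, $d_\pm=d_l(\cdot,q_\pm)$ and $F=\frac12(f(d_+)+f(d_-))$. Then $\min_S F\le f(\epsilon)$.

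Two paths shorter than $\ell/2$ with the same endpoints are homotopic. Hence each point of $U=\{\max(d_+,d_-)<\ell/2\}$ determines a homotopy class of loops, formed by such paths to $q_\pm$ and the arc $\gamma|_{[-\epsilon,\epsilon]}$. This class is locally constant on $U$. Let $V\subset U$ be the open set where it is nontrivial.

On $\overline V$ we have $d_++d_-\ge\ell-2\epsilon$, and $\gamma(\ell/2)\in V$. By convexity, $\min_{\overline V}F=f(\ell/2-\epsilon)$. On $\partial V$ one of $d_\pm$ equals $\ell/2$, so there
\[
F\ge\tfrac12\big(f(\ell/2)+f(\ell/2-2\epsilon)\big)>f(\ell/2-\epsilon).
\]
Choose $\epsilon$ with $f(\ell/2-\epsilon)>\max(\Lambda,1)f(\epsilon)$. These strict inequalities persist when the two atoms are approximated by a smooth positive density.
\end{proof}

The metric of~\cite{FZ} blows up at the obstacles. Its closed balls are compact, and non-contractible loops that approach an obstacle become arbitrarily long, so a shortest one exists. The proof therefore applies to it as well, with densities supported near $q_\pm$.

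Taking $d_l=d$ and $f(t)=t^2$ shows that an agent descending the physical cost itself can lose an unbounded factor in that cost. On the same poriferous surface, the law~\eqref{eq:u} loses a bounded factor from almost every start.

\section{Conclusion}\label{sec:concl}
Every poriferous surface carries one smooth cost that is free of traps for all densities, and the resulting controller needs only a centroid in $\R^3$ or $\R^4$. Among compact connected orientable surfaces, exactly the closed ones of genus at least two have no admissible cost of this kind.

The optimality proved here is over positions, for a given partition. The agents are points, and an optimal position need not lie in the agent's own subregion. Agents of positive radius, distributed computation of $\tau$, closed non-orientable surfaces and general nonsmooth costs on closed surfaces are left for future work.

\appendices
\section{The Obstruction on Closed Surfaces}\label{app}
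Let $S$ be closed, connected and orientable, and let $c$ be admissible and trap-free. We show that $S$ has genus at most one. Homology is taken with coefficients in $\mathbb Z/2$. By orientability, homologous closed curves have even intersection number.

We adapt two devices from the theory of tight and taut surfaces: Kuiper's passage to sets of minimizers~\cite{Kuiper}, and the third-derivative argument by which taut surfaces are shown to be Dupin~\cite{Banchoff,Pinkall}.

\subsection{Reduction to Linear Functions}
Given $q_1,\dots,q_k\in S$, put $\Phi=(c(\cdot,q_j))_{j=1}^k$ and $K=(0,\infty)^k$. For $a\in\R^k$ let $F_a=\langle a,\Phi\rangle$.

\begin{lemma}\label{lem:finite}
For $a\in K$, all sublevel sets $\{F_a\le t\}$ are connected. The points $q_j$ can be chosen so that $\Phi$ is an embedding and there is a smooth map $h:S\to K$ for which $p$ is the unique minimizer of $F_{h(p)}$ and is nondegenerate.
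\end{lemma}

\begin{proof}
Suppose that $\{F_a\le t\}$ is a disjoint union of nonempty compact sets $X_1$ and $X_2$, where $X_2$ contains a global minimizer $q$. Choose an open set $V\supset X_1$ with $\overline V\cap X_2=\emptyset$. For small $\epsilon>0$, $V$ is a trap of $F_a+\epsilon c(\cdot,q)$, a contradiction.

Fix $p_0$. Differentiating the identity $\partial_pc(q,q)=0$ shows that $q\mapsto\partial_pc(p_0,q)$ is a local diffeomorphism at $q=p_0$. So there are three points, arbitrarily close to $p_0$, whose covectors form a triangle with $0$ in its interior. For $p$ near $p_0$, the barycentric coordinates of $0$ give a convex combination of the three costs that is critical at $p$. This combination is $C^2$-close to $c(\cdot,p_0)$, so $p$ is its unique minimizer and is nondegenerate.

Cover $S$ by finitely many such neighborhoods and collect all the points. A partition of unity gives a map $h_0:S\to[0,\infty)^k$ with the required minimizers. In particular $\Phi$ is injective. At each $p$, three of the covectors $d\Phi_j(p)$ positively span the cotangent plane. So $\Phi$ is an immersion, and locally we can add a nonnegative combination of three coordinate vectors to $(1,\dots,1)$ to make the resulting function critical at $p$. A partition of unity gives a smooth $h_1:S\to K$ with $dF_{h_1(p)}(p)=0$. Take $h=h_0+\epsilon h_1$ with $\epsilon>0$ small.
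\end{proof}

Identify $S$ with $\Phi(S)\subset\R^k$. Each point of $S$ is the unique minimizer of a linear function, so \emph{no three points of $S$ are collinear}. Let $A(a)$ be the set of minimizers of $F_a$. It is upper semicontinuous in $a$.

\subsection{Ovals and Rings}
An \emph{oval} is a subset of $S$ that is the boundary of a two-dimensional compact convex set. Since no three points are collinear, an oval is the whole intersection of $S$ with its plane, and is determined by any three of its points. A \emph{ring} is an oval of the form $A(a)$ with $a\in K$. A linear function is minimized on an oval either at one point or everywhere. Hence two distinct rings share at most one point.

\begin{lemma}\label{lem:faces}
Let $a\in K$.
\begin{enumerate}
\item If $dF_a(p)=0$ and $\Hess F_a(p)\succeq0$, then $p\in A(a)$.
\item For every $v\in\R^k$, the sublevel sets of $F_v|_{A(a)}$ are connected.
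\item If $A(a)$ lies in a plane, it is a point or a ring.
\end{enumerate}
\end{lemma}

\begin{proof}
When sublevel sets are connected, a strict local minimizer is global. Apply this to $F_{a+\epsilon h(p)}$ and let $\epsilon\downarrow0$ to get Claim 1).

For small $\epsilon>0$, the sets $\{F_a-\min F_a+\epsilon(F_v-t)\le0\}$ are compact and connected. As $\epsilon\downarrow0$ they decrease to $A(a)\cap\{F_v\le t\}$. This proves Claim 2).

For Claim 3), $A(a)$ is connected and contains no segment. If it is not a point, its convex hull is therefore two-dimensional. By Claim 2), each supporting line meets $A(a)$ in a connected set, hence in one point, and so meets the hull in that point only. Thus the boundary of the hull lies in $A(a)$. No interior point of the hull lies in $S$.
\end{proof}

Let $\mathcal H_p=\{\Hess F_v(p):v\perp T_pS\}$. This is a linear space of quadratic forms on $T_pS$, and it contains a positive definite form. If $\gamma$ is a curve in $S$ with $\gamma(0)=p$ and $v\perp T_pS$, then $\Hess F_v(\gamma',\gamma')=\langle v,\gamma''\rangle$ at $p$.

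\begin{lemma}\label{lem:ovals}
Every oval is a smooth curve. For a regular parametrization $\gamma$, the vector $\gamma''$ is not tangent to $S$, so $\gamma'$ and $\gamma''$ span the direction of its plane. Two ovals with odd intersection number meet at exactly one point $p$, transversally, and $\dim\mathcal H_p\ge2$.
\end{lemma}

\begin{proof}
Let $p$ lie on an oval with plane $P$. The vector $h(p)$ is orthogonal to $T_pS$ but not to $P$, so these planes are not parallel. Hence some $v\perp P$ has $dF_v(p)\ne0$. Near $p$ the oval lies in a smooth level curve of $F_v$, and so coincides with it. Also $\langle h(p),\gamma''\rangle>0$, so $\gamma''\notin T_pS$.

Two ovals with odd intersection number are distinct, so they share at most two points. Suppose that they are tangent at $p$. Their planes then meet in the tangent line, which meets $S$ only at $p$. Write the ovals as graphs over a common axis in a chart. The second derivatives differ, since otherwise the planes would coincide. The ovals therefore touch without crossing, and their intersection number is even, a contradiction. Thus all intersections are transversal, and there is exactly one, say $p$.

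Suppose that the two planes share a line. Each plane meets $T_pS$ only in the tangent of its own oval, so this line is tangent to neither oval. It meets each oval in a second point. These points coincide, because no three points are collinear, which is a contradiction. So the first and second derivatives of the two ovals at $p$ are four independent vectors. A normal vector $v$ can then take arbitrary values on the two second derivatives, and $\dim\mathcal H_p\ge2$.
\end{proof}

\subsection{Focal Pairs}
Call $(p,a)\in S\times K$ \emph{focal} if $dF_a(p)=0$ and $\Hess F_a(p)$ is positive semidefinite of rank one. The kernel of this Hessian is the \emph{direction} of the pair.

\begin{lemma}\label{lem:focal}
The following hold.
\begin{enumerate}
\item If $(p,a)$ is focal, then $A(a)$ is a ring through $p$, tangent to the direction of the pair.
\item If $(p,a)$ is focal and $p_n\to p$, then for large $n$ there are focal pairs $(p_n,a_n)$ with $a_n\to a$.
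\item Everywhere $\dim\mathcal H_p\le2$. If $\dim\mathcal H_p=2$, then $p$ belongs to a focal pair.
\item Let rings $A(a_1)$ and $A(a_2)$ with odd intersection number meet at $p$. Then $(p,a_1)$ and $(p,a_2)$ are focal, and for every focal pair $(p,a)$ the ring $A(a)$ is one of these two.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Claim 1).} Work in a chart, on the manifold $\mathcal N=\{(p,a):dF_a(p)=0\}$. Near a focal pair, the smaller eigenvalue $\lambda$ of the coordinate Hessian and its unit eigenvector $e$ are smooth. The derivative of $\lambda$ along $(0,h(p))$ is positive, so the focal pairs form a smooth hypersurface $\{\lambda=0\}$ of $\mathcal N$.

At a focal pair, $(e,0)$ is tangent to $\mathcal N$. The derivative of $\lambda$ along it is the third derivative of $F_a$ in the direction $e$. This vanishes, because $p$ minimizes $F_a$ by Lemma~\ref{lem:faces}. So $(e,0)$ is tangent to the hypersurface, and its integral curve gives a regular arc $\gamma\subset A(a)$ with $\gamma(0)=p$. Since the Hessian has rank one, the critical points of $F_a$ near $p$ lie on one smooth arc. Thus $A(a)$ coincides with $\gamma$ near $p$.

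Let $v$ be orthogonal to $\gamma'(0)$ and $\gamma''(0)$. For every real $t$, the restriction of $F_{h(p)+tv}$ to $A(a)$ has a strict local minimum at $p$. It is global by Lemma~\ref{lem:faces}. Letting $t\to\pm\infty$ shows that $F_v$ is constant on $A(a)$. Hence $A(a)$ is planar, and is a ring.

\emph{Claim 2).} Project $a$ onto the normal space at $p_n$, and add the multiple of $h(p_n)$ that makes the Hessian positive semidefinite and singular. This multiple tends to zero.

\emph{Claim 3).} Fix $p$ and consider the map $q\mapsto dF_{h(q)}(p)$ from the closed surface $S$ to a plane. Differentiating $dF_{h(q)}(q)=0$ shows that $q=p$ is a regular zero. The map has degree zero, so it has another zero $q\ne p$. By Lemma~\ref{lem:faces}, $\Hess F_{h(q)}(p)$ is not positive semidefinite. The segment from $h(p)$ to $h(q)$ therefore contains a normal vector $a\in K$ whose Hessian at $p$ is positive semidefinite and singular.

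If $\dim\mathcal H_p=3$, small normal perturbations of $a$ give focal pairs at $p$ with infinitely many directions. Any two of their rings cross transversally at $p$ and meet nowhere else. Two of them are homologous, because the homology group is finite. This contradicts orientability.

If $\dim\mathcal H_p=2$, simultaneous diagonalization identifies $\mathcal H_p$ with the diagonal forms in some basis. Then $a$, or a small normal perturbation of it, is focal.

\emph{Claim 4).} The function $F_{a_1}$ is not constant on the plane of $A(a_2)$, and its derivative along the tangent at $p$ vanishes. Its second derivative along $A(a_2)$ is therefore nonzero. So $(p,a_1)$ is focal, and likewise $(p,a_2)$.

By Lemma~\ref{lem:ovals}, Claim 3) and lower semicontinuity of rank, $\dim\mathcal H=2$ near $p$. The rank-one forms in $\mathcal H$ have exactly two kernels, which define two smooth transversal line fields near $p$. At $p$ they are the tangents of the two rings. For any focal pair $(p,a)$, the pairs $(x,a)$ with $x\in A(a)$ near $p$ are focal, so $A(a)$ is locally an integral curve of one of the fields. It thus shares an arc with $A(a_1)$ or $A(a_2)$, and equals that ring.
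\end{proof}

\subsection{Rings Span the Homology}
We use the following theorem of Anderson and Klee~\cite{AK}. For a convex function on $\R^k$, the set where the subdifferential has dimension at least $j$ has Hausdorff dimension at most $k-j$.

\begin{lemma}\label{lem:span}
The classes of the rings span $H_1(S;\mathbb Z/2)$.
\end{lemma}

\begin{proof}
Otherwise some double cover of $S$ is trivial over every ring but nontrivial over a smooth loop $\gamma$. Extend $h\circ\gamma$ to a smooth map $\sigma$ from a closed disk $\Delta$ into the convex set $K$.

The convex function $a\mapsto-\min F_a$ has subdifferential $-\operatorname{conv}A(a)$. So the set $\Sigma$ where $A(a)$ lies in no plane has Hausdorff dimension at most $k-3$. The translations that make $\sigma$ meet $\Sigma$ form a Lipschitz image of $\Sigma\times\Delta$, which is null in $\R^k$. After a small translation of $\sigma$, each $A(\sigma(z))$ is therefore a point or a ring. For $z\in\partial\Delta$ it lies in a small disk about $\gamma(z)$.

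The cover is trivial over a neighborhood of each $A(\sigma(z))$. By upper semicontinuity, this neighborhood contains $A(\sigma(z'))$ for $z'$ near $z$. The two lifts of the sets $A(\sigma(z))$ thus form a double cover of $\Delta$, which must be trivial. Its restriction to $\partial\Delta$ is the given cover over $\gamma$, a contradiction.
\end{proof}

\subsection{Completion of the Proof}
Suppose that $S$ has genus at least two. The intersection form is nondegenerate, so Lemma~\ref{lem:span} gives two rings with odd intersection number. Let $\alpha$ and $\beta$ be their classes, and let $\mathcal R_\alpha$ and $\mathcal R_\beta$ be the families of all rings in these classes.

\emph{Step 1: one of the two families is compact in the Hausdorff metric.} Otherwise there are $C_n\in\mathcal R_\alpha$ and $C_n'\in\mathcal R_\beta$ with limits $C_*\notin\mathcal R_\alpha$ and $C_*'\notin\mathcal R_\beta$. Curves with nonzero class have diameters bounded below, and $S$ contains no segment, so both limits are ovals. For large $n$, the curve $C_n$ lies in an annular neighborhood of $C_*$ and has nonzero class, so $C_*$ has class $\alpha$. Similarly $C_*'$ has class $\beta$. Hence neither limit is a ring.

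By Lemma~\ref{lem:ovals}, the limits meet at a single point $p$, and the intersection points $p_n$ of $C_n$ and $C_n'$ tend to $p$. Lemmas~\ref{lem:ovals} and~\ref{lem:focal} give focal pairs $(p_n,a_n)$ that converge to a focal pair $(p,a)$. Each $A(a_n)$ equals $C_n$ or $C_n'$. By upper semicontinuity, the ring $A(a)$ contains $C_*$ or $C_*'$, and so equals it. This is a contradiction.

\emph{Step 2: a closed family of rings.} Say $\mathcal R_\alpha$ is compact, and fix $C'\in\mathcal R_\beta$. The points of $C'$ that lie on a ring of $\mathcal R_\alpha$ form a nonempty closed set. This set is also open in $C'$. Indeed, let $x\in C'$ lie on $C\in\mathcal R_\alpha$. By Lemma~\ref{lem:focal}, each nearby point of $C'$ lies on a ring that is transversal to $C'$ and contained in an annular neighborhood of $C$. That ring meets $C'$ once, so its class is nonzero, and hence equals $\alpha$.

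Thus every $x\in C'$ lies on a ring $C_x\in\mathcal R_\alpha$. It is unique by Claim 4) of Lemma~\ref{lem:focal}, and by compactness it depends continuously on $x$.

\emph{Step 3: contradiction.} Orient $C'$, and orient each $C_x$ so that it crosses $C'$ positively. For $y$ near $x$, both $C_y$ and the short arc of $C'$ from $x$ to $y$ lie in an annular neighborhood of $C_x$. The curves $C_x$ and $C_y$ represent the same generator of its fundamental group. Transport along $C'$ therefore carries the based homotopy class of $C_x$ to that of $C_y$. Going once around $C'$ shows that $C_x$ and $C'$ commute in $\pi_1(S,x)$.

On a closed orientable surface of genus at least two, commuting elements of the fundamental group are powers of a common element. Their intersection number is then zero, whereas that of $C_x$ and $C'$ is odd. This completes the proof of Theorem~\ref{thm:class}. \hfill$\square$

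\end{document}
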